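# Online Nonconvex Optimization with Memory and Limited Predictions: The Price of Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online optimization in which each smooth, Lipschitz and possibly nonconvex cost depends on the last $h\ge2$ actions in $\mathbb R^d$. At each step, the agent may run $p>dh$ rollouts of length $W\ge4h$ on an exact simulator. The total cost satisfies the Polyak–Łojasiewicz (PL) condition, with a condition number $\kappa$ above an absolute constant. We bound the exponent at which the minimax dynamic regret per step decays, up to a prefactor polynomial in $W$ and $\kappa$. The exponent is $\Theta(W/(h\kappa))$ when $pW^2\le2^{dh}$, and $\Theta(W/(h\sqrt\kappa))$ when $p\ge(W/h)\kappa^{dh/2}$. Thus acceleration in the window length does not require convexity, but without convexity it requires exponentially many predictions. For a hitting cost plus a known switching cost, with $h=2$ and $W\le2^d$, we determine the whole tradeoff: the exponent is $\Theta\big(\frac W\kappa\min\{p^{1/d},\sqrt\kappa\}\big)$.

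## 1 Introduction

When an action influences later costs, an online agent benefits from looking ahead. Wang et al. [1] consider an agent that can do so only by running action sequences on a simulator and reading off the costs. For $\mu$-strongly convex, $\beta$-smooth costs with memory $h$, their Theorem 2 states that a window of length $W$ contracts the regret by $(1-\mu/(\beta h))^{\lfloor W/(h-1)\rfloor}$, up to additive errors. With $w=W/h$ and $\kappa=\beta h/\mu$, this is an exponent of order $w/\kappa$. They leave nonconvex costs to future work.

This exponent is that of $w$ steps of gradient descent. For strongly convex costs and gradient predictions, momentum improves it to $w/\sqrt\kappa$, which is optimal [2, 3]. However, gradient descent converges linearly under the PL condition alone [5], and on that class momentum does not help in the worst case [6]. We ask how far the exponent can be improved on the PL class. The answer depends on the number $p$ of rollouts per step. Our contributions follow; the precise hypotheses are in Section 4.

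- **The Exponent $w/\kappa$ Is Optimal with Limited Predictions.** On the PL class, no algorithm with $pW^2\le2^{dh}$ improves it by more than a constant factor, up to a polynomial prefactor (Theorem 2). The hard costs are nonconvex, so this does not restrict the convex class of [1].

- **Acceleration without Convexity.** With $p\ge w\kappa^{dh/2}$ rollouts and unrestricted computation, the exponent $w/\sqrt\kappa$ is attainable and optimal (Theorems 1 and 2). This fails if PL is replaced by quadratic growth (Proposition 1).

- **The Tradeoff in Between.** When $W\le2^{dh}$, the best speedup over gradient descent lies, up to constants, between $\min\{p^{1/(dh)},\sqrt\kappa\}$ and $\min\{p^{2/(dh)},\sqrt\kappa\}$. For a known switching cost and $W\le2^d$, the two bounds match (Corollary 1).

**More Related Work.** Lin, Goel and Wierman [4] obtain a competitive ratio $1+O(1/W)$ for nonconvex costs under growth and triangle-type conditions. We borrow their use of randomly shifted blocks. Re-optimizing blocks is also the idea behind overlapping Schwarz methods [8].

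The closest lower bound is that of Yue, Fang and Lin [6]: deterministic first-order methods need $\Omega(\kappa\log(1/\varepsilon))$ queries on high-dimensional PL functions. Like theirs, our instance adds nonconvex wells of geometrically decreasing size to a quadratic chain. We must handle exponentially many queries, so we make the wells narrow, hide them at random in the manner of [7], and determine how their width affects $\kappa$. The case of unlimited rollouts uses the quadratic example of [2, 3].

Our localization inequality (Lemma 2) is related in spirit to the diffusive bounds on energy flux of Gallay and Slijepčević [9]. All proofs below are self-contained.

**Notation and terminology.** Norms are Euclidean, $\Pi$ denotes projection, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants whose values may change.

## 2 Problem Formulation

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with nonempty interior and diameter $D$. Fix $h\ge2$ and $x_t=\bar x_0\in\mathcal X$ for $t\le0$. For $\boldsymbol x\in\mathcal X^T$, define the total cost and the dynamic regret by
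$$C_T(\boldsymbol x)=\sum_{t=1}^Tf_t(x_{t-h+1:t}),\qquad R(\boldsymbol x)=C_T(\boldsymbol x)-\min_{\mathcal X^T}C_T .$$
We set $f_t=0$ for $t\notin[T]$ and substitute $\bar x_0$ into the first costs. Actions outside $[T]$ are then dummy variables.

As in [1], time starts at $2-W$. At time $t$, the agent does the following.

- It runs at most $p$ *rollouts*, chosen adaptively. A rollout is a sequence $(y_{t-h+1},\dots,y_{t+W-1})$ in $\mathcal X$. It returns the exact values $f_k(y_{k-h+1:k})$ for $t\le k<t+W$.
- If $t\ge1$, it plays $x_t$ and observes the cost.

The costs are fixed in advance. The agent may randomize and knows the parameters in Assumptions 1 and 2 below. We count rollouts, not computation. Throughout, $w=W/h\ge4$.

## 3 Algorithm Design

Group the actions into *sites* $z_s=(x_{(s-1)h+1},\dots,x_{sh})$, $s\in\mathbb Z$. Each cost involves at most two adjacent sites, so freezing a site separates the variables on its two sides. Algorithm 1 repeatedly freezes a sparse set of sites and searches globally between them. Here $\beta$ is the smoothness constant of the costs.

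> **Algorithm 1: Block Search with Limited Predictions**
>
> **Input:** integers $\ell\ge1$ and $J\ge0$. Set $\boldsymbol x^0=(\bar x_0,\dots,\bar x_0)$.
>
> For $j=0,\dots,J-1$:
>
> 1. For each $t\in[T]$ and each radius $\varrho=2^{-i}\sqrt hD$ with $0\le i\le J$, take a maximal $\varrho/(4\ell)$-separated subset of $\{y\in\mathcal X^h:\|y-x^j_{t-h+1:t}\|\le\varrho\}$. Let $\mathcal N_t$ be the union of these sets over $i$.
> 2. Form the upper model
> $$\bar f_t(y)=\min_{\xi\in\mathcal N_t}\Big\{f_t(\xi)+\langle\nabla f_t(\xi),y-\xi\rangle+\tfrac\beta2\|y-\xi\|^2\Big\}.$$
> 3. Draw $\tau_0$ uniformly from $[8\ell]$ and freeze the sites $s\equiv\tau_0+4\ell\pmod{8\ell}$.
> 4. Let $\boldsymbol x^{j+1}$ minimize $\sum_t\bar f_t$ over the unfrozen sites.
>
> **Output:** $\boldsymbol x^J$.

**Models from Function Values.** The values and gradients in line 2 are estimated from feasible rollouts (Lemma 1). Each quadratic is raised by a bound on its estimation error, so that $\bar f_t\ge f_t$ still holds.

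**Online Implementation.** Let $n=\lfloor w/4\rfloor$ and $J=\lfloor n/(8\ell)\rfloor$. Fix the random shifts and the tie-breaking rules in advance. One round updates a site using only sites and costs within distance $8\ell-1$, so the output at a site depends only on data within distance $n$.

Split time into batches of $nh$ steps. The actions of batch $i$ depend only on batches $i-1$, $i$ and $i+1$. We compute them during batch $i-2$, with a budget of $nhp$ rollouts. Since $4nh\le W$, all three batches are in the window throughout this computation.

## 4 Regret Analysis

**Assumption 1.** Each $f_t$ is $\beta$-smooth and $G$-Lipschitz on $\mathcal X^h$.

Put $L=\beta h$ and $B=G\sqrt hD+\beta hD^2$. Each action occurs in at most $h$ costs, so $C_T$ is $L$-smooth. Every feasible sequence has regret at most $BT$. Define
$$S(\boldsymbol x)=\max_{\boldsymbol y\in\mathcal X^T}\Big\{\langle\nabla C_T(\boldsymbol x),\boldsymbol x-\boldsymbol y\rangle-\tfrac L2\|\boldsymbol y-\boldsymbol x\|^2\Big\}.$$
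The maximizer is the projected gradient step of size $1/L$, which decreases $C_T$ by at least $S(\boldsymbol x)$. If the projection is inactive, then $S=\|\nabla C_T\|^2/(2L)$.

**Assumption 2.** For some $\kappa\ge1$, we have $R(\boldsymbol x)\le\kappa S(\boldsymbol x)$ for all $\boldsymbol x\in\mathcal X^T$.

This is the proximal PL condition of [5]. If $C_T$ is $\mu$-strongly convex with minimizer $\boldsymbol x^\star$, it holds with $\kappa=L/\mu$: take $\boldsymbol y=\boldsymbol x+(\boldsymbol x^\star-\boldsymbol x)/\kappa$.

The following two lemmas are proved in Appendix A.

**Lemma 1.** *Under Assumption 1, suppose a point of $\mathcal X^h$ is given for each cost in the window. Then $h(dh+1)$ rollouts give the values and gradients of all these costs at their points, to any prescribed accuracy.*

For a feasible sequence $\boldsymbol z$ and a site $\tau$, define the penalized gain of the block centered at $\tau$:
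$$\Gamma_\tau(\boldsymbol z)=\max\Big\{C_T(\boldsymbol z)-C_T(\boldsymbol u)-\tfrac L{4\ell^2}\|\boldsymbol u-\boldsymbol z\|^2:\ \boldsymbol u\text{ feasible},\ u_s=z_s\text{ if }|s-\tau|\ge4\ell\Big\}.$$

**Lemma 2 (Localization).** *Under Assumption 1, let $\boldsymbol z=\boldsymbol z^0,\boldsymbol z^1,\dots$ be the projected gradient iterates with step size $1/L$. Then*
$$\sum_{\tau\in\mathbb Z}\Gamma_\tau(\boldsymbol z)\ \ge\ \ell\sum_{k<\ell^2}S(\boldsymbol z^k).$$
*If Assumption 2 also holds and $\ell\le\sqrt\kappa$, the right-hand side is at least $\frac{\ell^3}{4\kappa}R(\boldsymbol z)$.*

Simulating $\ell^2$ gradient steps can require looking $\ell^2$ sites ahead. Lemma 2 shows that blocks of only $O(\ell)$ sites recover a constant fraction of that progress. This is the source of the acceleration.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $p>dh$. There is an online algorithm with*
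$$\mathbb E[R]\le3BT\exp\Big(-c\,\frac w\kappa\min\big\{\sqrt\kappa,\ 1+(p/w)^{1/(dh)}\big\}\Big).$$

**Lower Bound.** For the lower bounds, we normalize
$$\mathcal X=[-1,1]^d,\qquad\beta=6,\qquad G=\beta\sqrt hD,\qquad\text{so that }B=48hd.\tag{1}$$
Rescaling the actions and the costs gives any other $\beta$ and $G$.

**Theorem 2.** *Let $b$ be an integer with $h/2\le b\le h-1$. Let $\kappa\ge Ch/(h-b)$, $T\ge2W$ and $p\ge1$. For every randomized algorithm, there are costs satisfying Assumptions 1 and 2 with parameters (1) such that*
$$\mathbb E[R]\ge\frac{cBT}{w\kappa}\exp\Big(-\frac{Ch}{h-b}\cdot\frac w\kappa\min\big\{\sqrt\kappa,\ (pW^2)^{1/(db)}\big\}\Big).$$
*This remains true if the rollouts also return gradients.*

The choice $b=\lceil h/2\rceil$ gives absolute constants and the power $2/(dh)$. The choice $b=h-1$ gives the power $1/(d(h-1))$, at the cost of a factor $h$ in the exponent.

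The hard instance is as follows. Let $M=db$, $m\ge1$, $0<\gamma\le\epsilon\le1/2$ and $\rho=1-\gamma$. For a hidden point $\theta\in[-1,1]^M$, put
$$\theta_s=\rho^{m+1-s}\theta,\qquad Q_s=\rho^{m+1-s}[-1,1]^M,\qquad r_s=\rho^{m+1-s}\sqrt M .$$
Let $\omega(0)=0$ and $\omega'(u)=\max\{0,\min\{u,2-u\}\}$ for $u\ge0$. Thus $\omega(u)=u^2/2$ on $[0,1]$ and $\omega=1$ on $[2,\infty)$. For $y_1,\dots,y_m\in\mathbb R^M$, with $y_{m+1}=\theta$, define
$$\Phi(y)=\sum_{s=1}^m\Big[\tfrac12\|y_s-\rho y_{s+1}\|^2+\tfrac12\operatorname{dist}(y_s,Q_s)^2+\epsilon^2r_s^2\,\omega\Big(\frac{\|y_s-\theta_s\|}{\epsilon r_s}\Big)\Big].\tag{2}$$
We call the last summand a *well*. It is 1-smooth, and it is constant outside the ball of radius $2\epsilon r_s$ around $\theta_s$. The minimum of $\Phi$ is $0$, attained at $y_s=\theta_s$.

**Lemma 3.** *For all $y$, we have $\Phi(y)\le\dfrac{3000}{\epsilon\gamma}\|\nabla\Phi(y)\|^2$.*

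The quadratic chain alone has PL constant of order $\gamma^{-2}$. The wells improve this to $(\epsilon\gamma)^{-1}$, although finding one takes about $\epsilon^{-M}$ queries. The proof is in Appendix C.

**Overall Bound on the Regret.** Let $\mathcal R^\star$ be the minimax expected regret under Assumptions 1 and 2 with parameters (1). We say that it *has exponent* $\Lambda$ if
$$\frac c{w\kappa}e^{-C\Lambda}\le\frac{\mathcal R^\star}{BT}\le3e^{-c\Lambda}.$$

**Corollary 1.** *Let $\kappa\ge C$, $T\ge2W$ and $p>dh$.*

*(a) If $pW^2\le2^{dh}$, the exponent is $w/\kappa$.*

*(b) If $p\ge w\kappa^{dh/2}$, the exponent is $w/\sqrt\kappa$.*

*(c) Let $h=2$ and $W\le2^d$. Restrict the costs to the form $f_t=\psi_t(x_{t-1},x_t)+\phi_t(x_t)$, where $\psi_t$ is known in advance and $\phi_t$ is $\beta$-smooth. Then the exponent is $\frac W\kappa\min\{p^{1/d},\sqrt\kappa\}$.*

Finally, Theorem 1 does not extend to quadratic growth, the weakest of the conditions compared in [5].

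**Proposition 1.** *Replace Assumption 2 by $R(\boldsymbol x)\ge\frac L{2\kappa}\operatorname{dist}(\boldsymbol x,\arg\min C_T)^2$. Let $\kappa\ge C$ and $T\ge2W$, with parameters (1). For any $p$, every algorithm has $\mathbb E[R]\ge c(BT/w)e^{-Cw/\kappa}$ on some instance.*

## 5 Conclusion

On the PL class with an exact simulator, the exponent $w/\kappa$ is optimal for subexponentially many predictions. Exponentially many predictions recover the exponent $w/\sqrt\kappa$ of the strongly convex case. For general costs, a gap remains between the powers $1/(dh)$ and $1/(d(h-1))$ in the intermediate range. Our bounds also leave open the case of few rollouts and windows much longer than $2^{dh}$.

## A Proofs of Preliminary Results

### A.1 Proof of Lemma 1

Costs whose indices agree modulo $h$ have disjoint arguments. Hence $h$ rollouts evaluate every cost in the window at a point of our choice.

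Let $\mathcal X^h$ contain the ball of radius $r$ around $o$. Given $\xi\in\mathcal X^h$ and $0<\delta<1$, put $\xi'=(1-\delta)\xi+\delta o$. The point $\xi'$ and its $dh$ coordinate shifts by $\delta r$ are feasible. By Assumption 1, the value at $\xi'$ and the forward differences approximate the value and gradient at $\xi$ with error $O(\delta)$. The implied constant depends only on known parameters. ∎

### A.2 Proof of Lemma 2

Write $\nabla_s$ for the gradient with respect to site $s$, and put $K=\ell^2$. Define
$$v_s^k=z_s^{k+1}-z_s^k,\qquad q_s^k=-\langle\nabla_sC_T(\boldsymbol z^k),v_s^k\rangle-\tfrac L2\|v_s^k\|^2,\qquad Q=\sum_{k<K}\sum_sq_s^k .$$
Then $\sum_sq_s^k=S(\boldsymbol z^k)$. The projection inequality gives $-\langle\nabla_sC_T(\boldsymbol z^k),v_s^k\rangle\ge L\|v_s^k\|^2$, so
$$q_s^k\ge\tfrac L2\|v_s^k\|^2.\tag{3}$$

*Step 1: Stop the Iteration at a Different Time at Each Site.* For a center $\tau$, define
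$$\sigma_s=\ell\min\{\ell,\max\{0,4\ell-|s-\tau|\}\},\qquad u_s^k=z_s^{\min\{k,\sigma_s\}}.$$
The sequence $\boldsymbol u^K$ is admissible in the definition of $\Gamma_\tau$.

If $k<\sigma_s$, then $u_s^k=z_s^k$. Since $\nabla_sC_T$ depends only on sites $s-1$, $s$ and $s+1$, it follows that
$$\|\nabla_sC_T(\boldsymbol u^k)-\nabla_sC_T(\boldsymbol z^k)\|\le L\sum_{r=s\pm1}\ \sum_{\sigma_r\le j<k}\|v_r^j\|.$$
Apply the smoothness inequality to each move $\boldsymbol u^k\to\boldsymbol u^{k+1}$ and sum over $k$:
$$C_T(\boldsymbol z)-C_T(\boldsymbol u^K)\ge\sum_s\sum_{k<\sigma_s}q_s^k-E_\tau,\qquad E_\tau=L\sum_{|s-r|=1}\ \sum_{\sigma_r\le j<k<\sigma_s}\|v_s^k\|\,\|v_r^j\|.$$
Here $(s,r)$ ranges over ordered pairs. By Cauchy–Schwarz and (3),
$$\tfrac L{4K}\|\boldsymbol u^K-\boldsymbol z\|^2\le\tfrac L4\sum_s\sum_{k<\sigma_s}\|v_s^k\|^2\le\tfrac12\sum_s\sum_{k<\sigma_s}q_s^k .$$
Therefore
$$\Gamma_\tau(\boldsymbol z)\ge\tfrac12\sum_s\sum_{k<\sigma_s}q_s^k-E_\tau .$$

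*Step 2: Sum over the Centers.* We have $\sigma_s=K$ whenever $|s-\tau|\le3\ell$. So the first terms add up to at least $3\ell Q$.

A pair $(s,r)$ contributes to $E_\tau$ only if $\sigma_r=i\ell$ and $\sigma_s=(i+1)\ell$ for some $0\le i<\ell$. The triple $(s,r,i)$ determines $\tau$. Consequently,
$$\sum_\tau E_\tau\le\frac L2\sum_{|s-r|=1}\sum_{i=0}^{\ell-1}\ \sum_{i\ell\le j<k<(i+1)\ell}\big(\|v_s^k\|^2+\|v_r^j\|^2\big)\le L\ell\sum_s\sum_{k<K}\|v_s^k\|^2\le2\ell Q .$$
The middle inequality holds because each square occurs $2(\ell-1)$ times. This proves $\sum_\tau\Gamma_\tau(\boldsymbol z)\ge\ell Q$.

*Step 3: Use the PL Condition.* Smoothness and (3) give
$$C_T(\boldsymbol z^k)-C_T(\boldsymbol z^{k+1})\le S(\boldsymbol z^k)+L\|\boldsymbol v^k\|^2\le3S(\boldsymbol z^k).$$
Hence $R(\boldsymbol z^k)\ge R(\boldsymbol z)-3Q$ for $k<K$. Assumption 2 then yields $\kappa Q\ge K(R(\boldsymbol z)-3Q)$. For $K\le\kappa$, this implies $Q\ge KR(\boldsymbol z)/(4\kappa)$. ∎

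## B Proofs of Main Results

### B.1 Proof of Theorem 1

Let $\lambda=\min\{\sqrt\kappa,(p/w)^{1/(dh)}\}$. Note that $n\ge w/8$.

Suppose first that $\lambda<27$. We run $n$ projected gradient steps, as in [2, 3]. Each step has dependence radius one, so the batch schedule of Section 3 applies. By Lemma 1, a batch needs $nh(dh+1)\le nhp$ rollouts. Each step multiplies the regret by at most $1-1/\kappa$, up to an arbitrarily small additive error. Thus $R\le2BTe^{-w/(8\kappa)}$, which suffices.

Now suppose that $\lambda\ge27$, and run Algorithm 1 with $\ell=\lfloor\lambda/27\rfloor$.

*Step 1: Count the Rollouts.* By comparing volumes, each separated set in line 1 has at most $(9\ell)^{dh}$ points. A batch therefore needs at most
$$J(J+1)(9\ell)^{dh}\,h(dh+1)\le nh\cdot w(27\ell)^{dh}\le nhp$$
rollouts.

*Step 2: Bound the Model Error.* Write $\bar y=x^j_{t-h+1:t}$. For $y\in\mathcal X^h$, use the smallest listed radius that is at least $\|y-\bar y\|$. This gives
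$$\operatorname{dist}(y,\mathcal N_t)\le\frac1{4\ell}\max\{2\|y-\bar y\|,\ 2^{-J}\sqrt hD\}.$$
With exact values and gradients, $0\le\bar f_t(y)-f_t(y)\le\beta\operatorname{dist}(y,\mathcal N_t)^2$. With sufficiently accurate estimates, we therefore have
$$f_t(y)\le\bar f_t(y)\le f_t(y)+\frac\beta{4\ell^2}\|y-\bar y\|^2+4^{-J}B.\tag{4}$$

*Step 3: Contract the Regret.* Let $\boldsymbol u$ combine the maximizers of $\Gamma_\tau(\boldsymbol x^j)$ over all $\tau\equiv\tau_0\pmod{8\ell}$. These blocks are separated by frozen sites, so their gains add. By line 4 and (4),
$$C_T(\boldsymbol x^{j+1})\le C_T(\boldsymbol u)+\frac L{4\ell^2}\|\boldsymbol u-\boldsymbol x^j\|^2+4^{-J}BT=C_T(\boldsymbol x^j)-\sum_{\tau\equiv\tau_0}\Gamma_\tau(\boldsymbol x^j)+4^{-J}BT .$$
Average over $\tau_0$ and apply Lemma 2. With $\nu=\ell^2/(32\kappa)\le1/32$, we obtain
$$\mathbb E[R(\boldsymbol x^{j+1})]\le(1-\nu)\,\mathbb E[R(\boldsymbol x^j)]+4^{-J}BT .$$
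Since $J4^{-J}\le e^{-\nu J}$, it follows that $\mathbb E[R(\boldsymbol x^J)]\le2BTe^{-\nu J}$. Finally,
$$\nu J\ge\frac{\ell w}{2048\kappa}-\frac1{32}\qquad\text{and}\qquad\ell\ge\frac\lambda{54},$$
which completes the proof. ∎

### B.2 Proof of Theorem 2

*Step 1: Embed the Chain.* Put $a=h-b\le b$ and $m=\lceil W/b\rceil+2\le4w$. Divide the horizon into $\lfloor T/(2W)\rfloor\ge T/(4W)$ episodes of length $2W$, with zero costs afterwards. Each episode has its own independent $\theta$, uniform on $[-1,1]^M$.

Number the times within an episode from $1$, and set $y_s=(x_{(s-1)b+1},\dots,x_{sb})$ for $s\in[m]$. Split (2) into three kinds of terms:

- the *couplings* $\frac12\|x_i-\rho x_{i+b}\|^2$, for $i\le(m-1)b$;
- the *terminal terms*, one for each action in $y_m$, which add up to $\frac12\|y_m-\rho\theta\|^2$;
- the *cell terms*, one for each $s$, consisting of the last two summands in (2).

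Add each term to the $a$ consecutive costs that start at the time of its last action. A term spans at most $b+1$ consecutive actions, so it lies within the memory of each of these costs. The last cost used has index $mb+a-1\le2W$, and the episode's total cost is $a\Phi$.

Since $a\le b$, each $f_t$ contains at most one cell term, which is 2-smooth. Its remaining terms have a Hessian of norm at most $4$. Thus $f_t$ is 6-smooth. Its gradient vanishes at the feasible minimizer, so it is $G$-Lipschitz on $\mathcal X^h$.

The first terminal term occurs at time $(m-1)b+1>b+W-1$. Hence $y_1$ is played completely before any terminal term enters the window.

*Step 2: Verify Assumption 2.* Set $y_0=\rho y_1$. Then
$$\nabla_s\Phi=\rho(y_s-y_{s+1})+\rho(y_s-y_{s-1})+\gamma^2y_s+(y_s-\Pi_{Q_s}y_s)+\lambda_s(y_s-\theta_s),\tag{5}$$
where $\lambda_s\in[0,1]$, and $\lambda_s=1$ if $\|y_s-\theta_s\|\le\epsilon r_s$.

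The coefficients in (5) sum to at most $4$, and $a/L\le1/6$. So $y_s-(a/L)\nabla_s\Phi$ is a convex combination of points of the cube, and the projection is inactive. An episode therefore contributes $a\Phi$ to $R$ and $a^2\|\nabla\Phi\|^2/(12h)$ to $S$.

Put $\kappa'=\kappa a/(36000h)$. The hypothesis on $\kappa$ lets us assume $\kappa'\ge4$. Assumption 2 holds provided that
$$\Phi\le3000\kappa'\|\nabla\Phi\|^2.\tag{6}$$

*Step 3: Few Rollouts.* Let $\epsilon=\frac15(4pW^2)^{-1/M}$, and suppose $\epsilon\ge1/\sqrt{\kappa'}$. Set $\gamma=1/(\epsilon\kappa')\le\epsilon$. Then (6) follows from Lemma 3.

Fix the algorithm's random bits and the other episodes. Replace each well of this episode by its constant outer value, and run the algorithm until $y_1$ has been played. This run does not depend on $\theta$. It evaluates wells at no more than $(W+b)pW+1\le2pW^2$ points, counting $y_1$ itself.

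A ball of radius $\varrho$ in $\mathbb R^M$ has volume at most $(2\pi e/M)^{M/2}\varrho^M$. Hence a fixed point lies within $2\epsilon r_s$ of $\theta_s$ with probability at most $(5\epsilon)^M=1/(4pW^2)$.

With probability at least $1/2$, all these points miss their wells. The true run then coincides with the modified run, even if gradients are returned, and $y_1$ lies outside its well. Thus
$$\mathbb E[\Phi]\ge\tfrac12\epsilon^2r_1^2\ge\frac{M\rho^{2m}}{2\kappa'}.$$

*Step 4: Many Rollouts.* If $\epsilon<1/\sqrt{\kappa'}$, delete all cell terms and take $\gamma=1/\sqrt{\kappa'}$. Steps 1 and 2 remain valid.

With $e_s=y_s-\theta_s$, we have $\Phi=\frac12\|Ae\|^2$, where $A$ is the identity minus $\rho$ times a shift. All singular values of $A$ are at least $\gamma$. Therefore
$$\frac{\gamma^2}2\|e_1\|^2\le\Phi\le\frac{\|\nabla\Phi\|^2}{2\gamma^2}.$$
The second inequality gives (6). Since $y_1$ is independent of $\theta$, the first gives $\mathbb E[\Phi]\ge M\rho^{2m}/(6\kappa')$.

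*Combine the Cases.* In both cases, $\gamma\le1/2$ and
$$\gamma=\min\Big\{\frac1{\epsilon\kappa'},\frac1{\sqrt{\kappa'}}\Big\}\le\frac{20}{\kappa'}\min\big\{(pW^2)^{1/M},\sqrt\kappa\big\}.$$
Also $\rho^{2m}\ge e^{-16\gamma w}$ and $M\ge B/96$. Summing over the episodes gives
$$\mathbb E[R]\ge\frac T{4W}\cdot\frac{aM}{6\kappa'}\,e^{-16\gamma w}\ge\frac{cBT}{w\kappa}\,e^{-16\gamma w}.$$
Some fixed choice of the hidden points attains at least this average. ∎

### B.3 Proof of Corollary 1

Parts (a) and (b) follow from Theorem 1 and from Theorem 2 with $b=\lceil h/2\rceil$.

For (c), use the model $\psi_t+\bar\phi_t$ in Algorithm 1, with separated sets in $\mathcal X$ instead of $\mathcal X^2$. Since $\psi_t$ is known, Lemma 1 supplies the values and gradients of $\phi_t$. Inequality (4) is unchanged, and the rollout requirement becomes $p\ge w(27\ell)^d$. So Theorem 1 holds with the power $1/d$.

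For $h=2$, the costs in Appendix B.2 have the required form. The couplings make up $\psi_t$ and do not depend on $\theta$. All other terms depend on $x_t$ alone. Theorem 2 with $b=1$ therefore applies.

Finally, $W\le2^d$ gives $(p/w)^{1/d}\ge p^{1/d}/2$ and $(pW^2)^{1/d}\le4p^{1/d}$. ∎

### B.4 Proof of Proposition 1

Use the embedding of Appendix B.2 with $b=\lceil h/2\rceil$ and $\gamma=408h/(a\kappa)\le1/2$. Take $\theta=\pm(1,\dots,1)$ with a uniformly random sign, and put $A_s=\rho^{m+1-s}$. Replace the cell terms by $A_s^2\sum_iU(y_{s,i}/A_s)$, where
$$U(u)=\begin{cases}\frac14-\frac12u^2,&|u|\le\frac12,\\[2pt]\frac12(|u|-1)^2,&|u|\ge\frac12.\end{cases}$$
The function $U$ is even and 1-smooth, and $U(u)\ge\frac14(|u|-1)^2$. Assumption 1 holds as before. Only the terminal terms depend on the sign.

The $M$ coordinates decouple. Consider one of them, with cost $\Phi_i$, and assume by symmetry that the sign is positive. Let $s^*$ be the last index with $y_s\le0$. Put $A=A_{s^*}$, or $A=0$ if there is no such index.

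Either $|y_{s^*}|\le A/2$ or $|y_{s^*}-\rho y_{s^*+1}|\ge A/2$. In both cases, $\Phi_i\ge A^2/16$. Hence
$$\sum_s(y_s-A_s)^2\le2\sum_s(|y_s|-A_s)^2+\frac{8A^2}\gamma\le\frac{136\,\Phi_i}\gamma .$$
Since $a\gamma/136=L/(2\kappa)$, this is the required growth condition.

Each coordinate of $y_1$ is zero or has the wrong sign with probability at least $1/2$. In that event, $A\ge\rho^m$. Thus $\mathbb E[\Phi]\ge M\rho^{2m}/32$. Multiplying by $a\ge h/3$ and summing over the episodes proves the claim. ∎

## C Omitted Details for the Proof of Theorem 2

### C.1 Proof of Lemma 3

Put
$$g=\nabla\Phi(y),\qquad e_s=y_s-\theta_s,\qquad u_s=\|e_s\|,\qquad\delta_s=\operatorname{dist}(y_s,Q_s),$$
with $e_{m+1}=0$ and $e_0=\rho e_1$. Since $\theta_s=\rho\theta_{s+1}$, equation (5) becomes
$$g_s=(1+\rho^2)e_s-\rho e_{s-1}-\rho e_{s+1}+(y_s-\Pi_{Q_s}y_s)+\lambda_se_s .$$
The set $Q_s$ contains $\theta_s$ and has diameter $2r_s$. Therefore
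$$\langle y_s-\Pi_{Q_s}y_s,e_s\rangle\ge\delta_s^2,\qquad u_s\le\delta_s+2r_s.\tag{7}$$
Call $s\in[m]$ *free* if $u_s>\epsilon r_s$. Let $s^*$ be the largest free index and put $r=r_{s^*}$. If there is no free index, put $r=0$.

*Step 1: Bound $\Phi$ in Terms of $g$ and $r$.* By (7),
$$\mathcal E:=\sum_{s=1}^m\big(\|e_s-\rho e_{s+1}\|^2+\delta_s^2+\lambda_su_s^2\big)\le\langle g,e\rangle .$$
If $s$ is not free, then $\lambda_s=1$ and its well equals $u_s^2/2$. If $s$ is free, then $u_s^2\le2\delta_s^2+8r_s^2$ and its well is at most $\epsilon^2r_s^2$. Since $\sum_{s\le s^*}r_s^2\le r^2/\gamma$, we obtain
$$\|e\|^2\le2\mathcal E+\frac{8r^2}\gamma,\qquad\Phi\le\frac{\mathcal E}2+\frac{\epsilon^2r^2}\gamma .$$
The first bound gives
$$\mathcal E\le\|g\|\,\|e\|\le\frac{\mathcal E}2+\|g\|^2+\frac{3\|g\|r}{\sqrt\gamma}.$$
Substituting into the second gives
$$\Phi\le\|g\|^2+\frac{3\|g\|r}{\sqrt\gamma}+\frac{\epsilon^2r^2}\gamma.\tag{8}$$

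*Step 2: Show That $r\le50\epsilon^{-3/2}\|g\|$.* We may assume $r>0$. Take the inner product of $g_s$ with $e_s/u_s$, and use (7) and $1+\rho^2\ge2\rho$. For $s\in[m]$, this gives
$$\rho(2u_s-u_{s-1}-u_{s+1})+\pi_su_s\le\|g_s\|,\tag{9}$$
where $\pi_s=1$ if $s$ is not free, $\pi_s=1/4$ if $u_s\ge4r_s$, and $\pi_s=0$ otherwise. The inequality is trivial if $u_s=0$.

Let $V=\max_{s>s^*}u_s$. If $V>0$, apply (9) at an index attaining it:
$$(1+\rho)V\le\rho\max\{V,u_{s^*}\}+\|g\|.$$
In all cases, $V\le u_{s^*}/2+\|g\|$.

Write $\Delta_s=u_{s-1}-u_s$. The bound on $V$, inequality (9) with $\rho\ge1/2$, and the definition of $e_0$ give, respectively,
$$\Delta_{s^*+1}\ge\frac{\epsilon r}2-\|g\|,\qquad\Delta_s\ge\Delta_{s+1}-2\|g_s\|,\qquad\Delta_1\le0 .$$

Let $k=\lceil16/\epsilon\rceil$, and suppose for a contradiction that $\|g\|\le\epsilon r/(12\sqrt k)$. By Cauchy–Schwarz, every $s\ge1$ with $s^*-k<s\le s^*+1$ satisfies
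$$\Delta_s\ge\frac{\epsilon r}2-(1+2\sqrt k)\|g\|\ge\frac{\epsilon r}4 .$$
Since $\Delta_1\le0$, this forces $s^*-k\ge1$. Summing the increments gives $u_{s^*-k}\ge k\epsilon r/4\ge4r$.

Let $s$ maximize $u_s$ over $1\le s\le s^*$. Then $u_s\ge4r\ge4r_s$. Neither neighbor is larger, because $u_0\le u_1$ and $u_{s^*+1}\le u_{s^*}$. So (9) gives $\|g\|\ge u_s/4\ge r$, a contradiction.

Therefore $r\le12\sqrt k\,\|g\|/\epsilon\le50\epsilon^{-3/2}\|g\|$, using $k\le17/\epsilon$.

*Step 3: Combine the Bounds.* Substitute this into (8) and use $\gamma\le\epsilon$:
$$\Phi\le\Big(1+\frac{150}{\epsilon^{3/2}\gamma^{1/2}}+\frac{2500}{\epsilon\gamma}\Big)\|g\|^2\le\frac{3000}{\epsilon\gamma}\|g\|^2 .\qquad∎$$
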